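# Differentiability and Kinks of the Value Function near the Origin of $H^1(\Omega)$ for Heat Equations with Subquadratic Absorption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal stabilization of $y_t=\Delta y-y-|y|^{m-1}y+\chi_\omega u$ with Neumann conditions, quadratic cost and norm-constrained controls is studied for $1<m\le 2$ on smooth bounded domains of dimension at most three. If $\omega$ omits an open set, the value function is $C^1$ near the origin of $H^1(\Omega)$ for $m=2$. For every $m<2$, however, points of nondifferentiability with several optimal controls accumulate at the origin. If the control acts on the whole domain, continuous differentiability and the classical Hamilton-Jacobi-Bellman equation persist near the origin for $m>3/2$. On balls, differentiability near the origin fails for every $m<3/2$.

## 1. Introduction.

This paper concerns the smoothness which a nonlinearity must have for the value function of a parabolic stabilization problem to be differentiable near the equilibrium. Kunisch and Priyasad [15] proved that local value functions are $C^1$ near the origin of $H^1(\Omega)$, have gradients in $H^1(\Omega)$, and solve the Hamilton-Jacobi-Bellman (HJB) equation classically. Their assumption (A2) asks for a twice continuously differentiable nonlinearity.

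We examine how far (A2) can be relaxed for the absorption $f(y)=|y|^{m-1}y$ with $1<m\le2$. Apart from violating (A2), this case is a favorable one. The function $f$ is monotone and $C^1$, its derivative vanishes at zero, and the uncontrolled equation is globally exponentially stable. The answer depends on the control region $\omega$.

| Control region | $C^1$ near the origin | Kinks accumulate at the origin |
|---|---|---|
| $\Omega\setminus\overline\omega\neq\emptyset$ | $m=2$ | $1<m<2$ |
| $\omega=\Omega$ | $3/2<m\le2$ | $1<m<3/2$, if $\Omega$ is a ball |

The mechanism is the following. The second variation of the cost contains the weight $pf''(y)$, where $p$ is the adjoint state. This weight is singular at the zeros of the state, however small the data are. Outside $\omega$ the state can vanish to high order at points where $p\ne0$. Inside $\omega$ the relation $p=-\alpha u$ links $p$ to the derivatives of $y$. This link leads to a Hardy-type inequality for $m>3/2$. For $m<3/2$, quadratic contact of $y$ with zero obstructs such an inequality.

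The negative results are proved by contradiction. If the optimal feedback were single-valued near the origin, a fixed point argument would produce an optimal trajectory with a very degenerate zero. We show that such a trajectory cannot be optimal.

Two cases with $\omega=\Omega$ remain undecided: the endpoint $m=3/2$, and $m<3/2$ on domains other than balls. In dimension one every domain is a ball.

As for the literature, the $L^2(\Omega)$ counterpart of [15] is [14], and higher smoothness for the Navier-Stokes equations is obtained in [3]. Later work establishes differentiability under a second order sufficient condition [5], or under a growth condition with a $C^2$ nonlinearity [9]. The idea of deducing global optimality from an exact expansion of the cost and a small adjoint state is taken from [1], whose structural hypothesis makes $f'$ locally Lipschitz. Elliptic problems with exponents below one are treated in [6]. Nonunique optimal controls were found in [7, 17] for tracking problems with suitably chosen targets. Here the target is the stable equilibrium and the data are arbitrarily small.

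In the unstable obstacle problem, degenerate zeros were produced by a fixed point argument in [2], and their instability was studied in [16]. Our negative results adapt these two ideas. Other tools are credited where they are used.

Section 2 states the problem and the main theorems. Section 3 provides the optimality conditions, and Section 4 proves the positive result. Section 5 develops the fixed point argument, and Section 6 applies it to the two negative results.

## 2. The value function for optimal stabilization

### 2.1 Problem formulation

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded connected open set with $C^\infty$ boundary, and let $\omega\subset\Omega$ be open and nonempty. Fix $\alpha,\eta>0$ and $1<m\le2$, and put $f(a)=|a|^{m-1}a$. We set
$$I=(0,\infty),\quad Q=I\times\Omega,\quad Y=L^2(\Omega),\quad V=H^1(\Omega),\quad \mathcal U=L^2(\omega),\quad U=L^2(I;\mathcal U).$$
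Let $B:\mathcal U\to Y$ be extension by zero, and let $Ay=\Delta y-y$ on $\mathcal D(A)=\{y\in H^2(\Omega):\partial_ny=0\}$. Let $W_\infty=L^2(I;\mathcal D(A))\cap H^1(I;Y)$. With $\ell(y,u)=\frac12\|y\|_Y^2+\frac\alpha2\|u\|_{\mathcal U}^2$ we consider
$$\mathcal V(y_0)=\inf\Big\{J(y,u)=\int_0^\infty\ell(y,u)\,dt\ :\ (y,u)\in W_\infty\times U,\ \ \|u(t)\|_{\mathcal U}\le\eta\text{ a.e.}\Big\}\tag{P}$$
subject to
$$y_t=Ay-f(y)+Bu,\qquad y(0)=y_0\in V.\tag{2.1}$$

### 2.2 Further notation and linear estimates

The open ball of radius $\delta$ about $0$ in $V$ is $B_V(\delta)$. We use the convention $0\cdot\infty=0$. Constants $C$ are uniform for initial data and controls in bounded subsets of $V$ and $U$.

Elements of $W_\infty$ are bounded and continuous with values in $V$, and tend to zero at infinity. The restriction $W_\infty\to L^2(0,T;V)$ is compact.

Put $R(a,b)=f(a+b)-f(a)-f'(a)b$. Distinguishing $|b|\le|a|/2$ from $|b|>|a|/2$ gives
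$$|f'(a+b)-f'(a)|\le C\min\{|b|^{m-1},|a|^{m-2}|b|\},\qquad |R(a,b)|\le C\min\{|b|^m,|a|^{m-2}b^2\}.\tag{2.2}$$
Since $V\subset L^6(\Omega)$, we also have
$$\big\||v|^{m-1}w\big\|_Y\le C\|v\|_V^{m-1}\|w\|_V.\tag{2.3}$$

Let $0\le c\in L^\infty(I;L^3(\Omega))$, $g\in L^2(Q)$ and $z_0\in V$. By the energy estimate and maximal regularity, the problems
$$z_t-Az+cz=g,\quad z(0)=z_0,\qquad\text{and}\qquad -q_t-Aq+cq=g$$
have unique solutions in $W_\infty$. They satisfy
$$\|z\|_{W_\infty}\le C(\|z_0\|_V+\|g\|_{L^2(Q)}),\qquad\|q\|_{W_\infty}\le C\|g\|_{L^2(Q)},\tag{2.4}$$
where $C$ depends on the norm of $c$. The comparison principle and the bound $\|e^{tA}\|_{\mathcal L(Y,C(\overline\Omega))}\le C(1+t^{-3/4})e^{-t}$ yield
$$\|z(t)\|_\infty\le\|e^{tA}|z_0|\|_\infty+C\|g\|_{L^\infty(I;Y)},\qquad\|q\|_\infty\le C\|g\|_{L^\infty(I;Y)}.\tag{2.5}$$

### 2.3 Main theorems

For $y,q\in V$ define
$$H(y,q)=\langle Ay-f(y),q\rangle_{V',V}+\tfrac12\|y\|_Y^2-\tfrac1{2\alpha}\|B^*q\|_{\mathcal U}^2.$$

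**Theorem 2.1.** *Assume that $m=2$, or that $\omega=\Omega$ and $3/2<m<2$. Then there is $\delta>0$ such that (P) has a unique solution for each $y_0\in B_V(\delta)$, depending Lipschitz continuously on $y_0$ in $W_\infty\times U$. The value function is $C^1$ on $B_V(\delta)$. Its derivative is represented by $\nabla\mathcal V\in C(B_V(\delta);V)$, and*
$$|\mathcal V(y_1)-\mathcal V(y_0)-(\nabla\mathcal V(y_0),y_1-y_0)_Y|\le C\|y_1-y_0\|_V^2\qquad\text{for }y_0,y_1\in B_V(\delta).\tag{2.6}$$
*On this ball $H(y,\nabla\mathcal V(y))=0$, and the optimal feedback is $u=-\alpha^{-1}B^*\nabla\mathcal V(y)$.*

The control constraint is inactive for small data, so this is the HJB equation of [15].

For small data, optimal controls are continuous in time by Proposition 3.1. We call $y_0$ a *Skiba point* if it has two optimal controls with $u_1(0)\ne u_2(0)$. By Lemma 3.2, $\mathcal V$ is not Gâteaux differentiable at such a point.

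**Theorem 2.2.** *Let $\Omega\setminus\overline\omega\ne\emptyset$ and $1<m<2$. Then every neighborhood of $0$ in $V$ contains a Skiba point.*

**Theorem 2.3.** *Let $\Omega$ be a ball, $\omega=\Omega$ and $1<m<3/2$. Then every neighborhood of $0$ in $V$ contains a Skiba point.*

*Remark 2.1.* By (3.4) below, all optimal pairs tend to $(0,0)$ as $y_0\to0$. Hence the local value function attached to the zero solution agrees with $\mathcal V$ near the origin. Passing to local value functions, as in [15], therefore does not remove the kinks.

## 3. Well-posedness of (P) and optimality conditions

### 3.1 Existence and first order conditions

Since $f$ is monotone, (2.1) has a unique solution $y\in W_\infty$ for every $(y_0,u)\in V\times U$. Testing with $-Ay$ gives
$$\tfrac{d}{dt}\|y\|_V^2+\|Ay\|_Y^2\le\|u\|_{\mathcal U}^2.\tag{3.1}$$
Let $(y,u)$ and $(y+z,u+v)$ both solve the differential equation in (2.1). Applying (2.4), with $c$ a difference quotient of $f$, gives
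$$\|z\|_{W_\infty}\le C(\|z(0)\|_V+\|v\|_U).\tag{3.2}$$

The adjoint state $p\in W_\infty$ is defined by $-p_t-Ap+f'(y)p=y$. Its sign is opposite to that in [15]. Testing $z_t-Az+f'(y)z=Bv-R(y,z)$ with $p$ gives the exact expansion
$$\begin{aligned}J(y+z,u+v)-J(y,u)={}&(p(0),z(0))_Y+(\alpha u+B^*p,v)_U\\&+\tfrac12\|z\|_{L^2(Q)}^2+\tfrac\alpha2\|v\|_U^2-\int_Qp\,R(y,z).\end{aligned}\tag{3.3}$$

**Proposition 3.1.** *Without the control constraint, (P) has a solution for every $y_0\in V$. Each solution satisfies $u=-\alpha^{-1}B^*p$ and*
$$\|y\|_{W_\infty}+\|p\|_{W_\infty}+\|p\|_\infty\le C\|y_0\|_V.\tag{3.4}$$
*For small $\|y_0\|_V$, the constrained and unconstrained problems have the same solutions.*

*Proof.* Comparison with $u=0$ shows that the infimum is at most $\|y_0\|_Y^2/4$. Minimizing sequences are therefore bounded in $W_\infty\times U$. Compactness in $L^2(0,T;V)$ and (2.3) allow passage to the limit in (2.1).

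The same comparison, with (3.2), (2.4) and (2.5), gives (3.4). For $z(0)=0$ the second line of (3.3) is $O(\|v\|_U^m)$, so $\alpha u+B^*p=0$. Finally, (3.4) shows that all unconstrained solutions satisfy the constraint when $y_0$ is small. ∎

The theorems concern only small data, so we drop the constraint from now on. We call $(y,u,p)$ an *optimal triple* if $(y,u)$ is optimal. The set of values $p(0)$ of optimal triples starting at $y_0$ is denoted by $\mathcal P(y_0)$.

### 3.2 Dynamic programming

The next lemma adapts standard facts on semiconcave value functions [4].

**Lemma 3.2.**

1. *For $q\in\mathcal P(y_0)$ we have $\mathcal V(y_0+z_0)\le\mathcal V(y_0)+(q,z_0)_Y+C\|z_0\|_Y^m$. In particular, $\mathcal V$ is not Gâteaux differentiable at Skiba points.*
2. *If $y_0^n\to y_0$ in $V$, then optimal triples for $y_0^n$ have a subsequence converging in $W_\infty\times U\times W_\infty$ to an optimal triple for $y_0$.*
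3. *$H(y_0,q)=0$ for all $q\in\mathcal P(y_0)$.*
4. *Let $(y,u)$ solve (2.1) on $(0,T)$, with $u(t)\in-\alpha^{-1}B^*\mathcal P(y(t))$ a.e. Then $(y,u)$ is the restriction of an optimal pair.*

*Proof.* (1) Use (3.3) with $v=0$, together with (2.2), (3.4) and $\|z(t)\|_Y\le e^{-t}\|z_0\|_Y$. The inequality forces a Gâteaux derivative to coincide with every element of $\mathcal P(y_0)$. It also shows that $\mathcal V$ is Lipschitz for the norm of $Y$ on bounded subsets of $V$.

(2) As in Proposition 3.1, a subsequence of $(y_n,u_n)$ converges weakly to a feasible pair $(y,u)$. Continuity of $\mathcal V$ implies that this pair is optimal and that $J(y_n,u_n)\to J(y,u)$. Hence $u_n\to u$ strongly, and $y_n\to y$ by (3.2). By (2.2) and (2.3), $(f'(y_n)-f'(y))p\to0$ in $L^2(Q)$. Thus $p_n\to p$ by (2.4).

(3) For any $y\in W_\infty$ the function $\mathcal V(y(\cdot))$ is locally absolutely continuous. Applying (1) to time increments of both signs gives, for a.e. $t$,
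$$\tfrac d{dt}\mathcal V(y(t))=(q,y_t(t))_Y\qquad\text{for all }q\in\mathcal P(y(t)).\tag{3.5}$$
Along an optimal triple, $p(t)\in\mathcal P(y(t))$ and $\mathcal V(y(t))=\int_t^\infty\ell$. Hence $H(y(t),p(t))=0$ a.e., and by continuity also at $t=0$.

(4) By (3.5) and (3), $\frac d{dt}\mathcal V(y)=-\ell(y,u)$ on $(0,T)$. Continuing with an optimal pair for $y(T)$ gives total cost $\mathcal V(y(0))$. ∎

### 3.3 Comparison with the linear problem

For $\psi\in V$, let $\hat y_\psi$ and $\hat p_\psi$ be the optimal state and adjoint state for the datum $\psi$ when $f$ is replaced by $0$.

**Lemma 3.3.** *The pair $(\hat y_\psi,\hat p_\psi)$ is the unique solution in $W_\infty^2$ of its optimality system and is linear in $\psi$. It satisfies*
$$\|\hat p_\psi\|_\infty\le C\|\psi\|_Y,\qquad\|\hat y_\psi\|_\infty\le C\|\psi\|_\infty,\qquad(\hat p_\psi(0),\psi)_Y>0\ \text{ if }\psi\ne0.$$
*Both functions are continuous on $\overline Q$ if $\psi\in C(\overline\Omega)$. For $0<\varepsilon\le1$, every optimal triple of the nonlinear problem with datum $\varepsilon\psi$ satisfies*
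$$\|y/\varepsilon-\hat y_\psi\|_\infty+\|p/\varepsilon-\hat p_\psi\|_\infty\le C\varepsilon^{m-1}.\tag{3.6}$$

*Proof.* Let $z,q\in W_\infty$ solve $z_t-Az+\alpha^{-1}BB^*q=g_1$ and $-q_t-Aq-z=g_2$. Integration by parts gives
$$\|z\|_{L^2(Q)}^2+\alpha^{-1}\|B^*q\|_U^2=(z(0),q(0))_Y+\int_Q(g_1q-g_2z).$$
This proves the positivity. If $z(0)=0$, the identity and (2.4) give
$$\|z\|_{W_\infty}+\|q\|_{W_\infty}\le C(\|g_1\|_{L^2(Q)}+\|g_2\|_{L^2(Q)}).$$
Uniqueness and linearity follow.

Comparison with $u=0$ bounds the optimal control in $U$, and hence $\hat y_\psi$ in $L^\infty(I;Y)$, by $C\|\psi\|_Y$. The supremum bounds then follow from (2.5), and continuity from Duhamel's formula.

Finally take $z=y-\varepsilon\hat y_\psi$ and $q=p-\varepsilon\hat p_\psi$. By (2.3) and (3.4), $g_1=-f(y)$ and $g_2=-f'(y)p$ are $O(\varepsilon^m)$ in $L^2(Q)\cap L^\infty(I;Y)$. The last estimate and (2.5) give (3.6). ∎

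## 4. Lipschitz stability of optimal controls and the HJB equation

Until the proof of Theorem 2.1 we assume $\omega=\Omega$ and $s:=2-m\in(0,1/2)$.

### 4.1 Two auxiliary estimates

The first estimate is related to results on roots of smooth functions [11].

**Lemma 4.1.** *Let $n\in\{1,2\}$, let $E$ be a compact interval with $|E|\le L$, and let $w\in H^{2n}(E)$ and $0<\Lambda\le1$. Then*
$$\int_E\min\{|w^{(n)}|,\Lambda\}\,|w|^{-s}\le C(s,L)\,\Lambda^{1-2s}|E|^{1-ns}\big(1+\|w^{(2n)}\|_{L^2(E)}^s\big).$$

*Proof.* Put $g=w^{(n)}$ and $M=\|g^{(n)}\|_{L^1(E)}$. For $\lambda>0$, let $E_1,\dots,E_N$ be the components of $\{|g|>\lambda/2\}$ which meet $\{|g|\ge\lambda\}$. There are finitely many, by uniform continuity.

With at most two exceptions, $|g|=\lambda/2$ at both ends of $E_i$. For such $E_i$ we have $\int_{E_i}|g'|\ge\lambda/2$. If $n=2$, then $g'$ also vanishes somewhere in $E_i$, so $\int_{E_i}|g''|\ge\lambda/(2|E_i|)$. Summing, and using the Cauchy-Schwarz inequality for $n=2$, gives $N^n\le C(1+M/\lambda)$.

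On $E_i$, the function $w^{(n)}$ has one sign and modulus at least $\lambda/2$. Hence $|E_i\cap\{|w|\le\sigma\}|\le C(\sigma/\lambda)^{1/n}$ for all $\sigma>0$. Since $ns<1$, this implies $\int_{E_i}|w|^{-s}\le C\lambda^{-s}|E_i|^{1-ns}$. By Hölder's inequality,
$$\int_{\{|g|\ge\lambda\}}|w|^{-s}\le C\lambda^{-s}|E|^{1-ns}N^{ns}\le C|E|^{1-ns}(\lambda^{-s}+M^s\lambda^{-2s}).$$
Now use $\min\{|g|,\Lambda\}\le2\sum_\lambda\lambda\chi_{\{|g|\ge\lambda\}}$, where $\lambda$ runs over $2^{-j}\Lambda$, $j\ge0$. The resulting series converges because $s<1/2$. ∎

**Lemma 4.2.** *Let $\tau(t)=1-e^{-t}$. Every optimal state with $\|y_0\|_V\le1$ satisfies*
$$\|\tau y\|_{L^2(I;H^4(\Omega))}+\|\tau y_{tt}\|_{L^2(Q)}\le C.$$

*Proof. Step 1 (Composition).* We claim that $f$ maps $\mathcal D(A)$ into itself, with
$$\|f(w)\|_{H^2}\le C\|w\|_\infty^{m-1}\|w\|_{H^2}.\tag{4.1}$$
Estimates of this type are known, see [18, Ch. 5] and [13]. We include the short argument.

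Extend $w$ to a compactly supported function on $\mathbb R^d$ with comparable $H^2$ and $L^\infty$ norms. For $\epsilon>0$ let $G(a)=\int_0^a(\sigma^2+\epsilon)^{-s}d\sigma$. Since $\sigma^2+\epsilon\ge(\sigma/a)^2(a^2+\epsilon)$ for $|\sigma|\le|a|$, we have
$$|G(a)|\le(1-2s)^{-1}|a|^{m-1}(a^2+\epsilon)^{-s/2}.$$
Therefore
$$X:=\int(\partial_iw)^4(w^2+\epsilon)^{-s}=-3\int G(w)(\partial_iw)^2\partial_i^2w\le CX^{1/2}\|w\|_\infty^{m-1}\|w\|_{H^2}.$$
The smooth function $f_\epsilon(a)=a(a^2+\epsilon)^{(m-1)/2}$ satisfies $|f_\epsilon''(a)|\le C(a^2+\epsilon)^{-s/2}$. Thus $f_\epsilon(w)\in\mathcal D(A)$ has norm at most $C(\|w\|_\infty^2+\epsilon)^{(m-1)/2}\|w\|_{H^2}$. Letting $\epsilon\to0$ proves the claim.

*Step 2 (Regularity).* By (2.5), $\|y(t)\|_\infty\le C(1+t^{-3/4})$, so $\tau\|y(t)\|_\infty^{m-1}\le C$. The function $\tilde y=\tau y$ solves
$$\tilde y_t-A\tilde y=g:=\tau'y-\tau f(y)-\tau p/\alpha,\qquad\tilde y(0)=0.$$
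By (4.1), (3.4) and $\partial_tf(y)=f'(y)y_t$, we have $\|g\|_{W_\infty}\le C$. Applying (2.4) with right-hand side $Ag$ bounds $A\tilde y$ in $W_\infty$. Hence $\tilde y_t=A\tilde y+g$ is bounded in $W_\infty$ as well. It remains to note that $\mathcal D(A^2)\subset H^4(\Omega)$ and $\tau y_{tt}=\tilde y_{tt}-2\tau'y_t-\tau''y$. ∎

### 4.2 A Hardy-type inequality

**Proposition 4.3.** *For small $\|y_0\|_V$, every optimal triple satisfies*
$$\int_Q|p|\,|y|^{m-2}z^2\le C\|y_0\|_V^{2m-3}\|z\|_{W_\infty}^2\qquad\text{for all }z\in W_\infty.\tag{4.2}$$

No assumption on the zero set of $y$ is made here.

*Proof.* We may assume $\Lambda:=\|p\|_\infty\in(0,1]$. Since $p=-\alpha(y_t-\Delta y+y+f(y))$,
$$|p|\le C\Big(\min\{|y|,\Lambda\}+\sum_i\min\{|\partial_i^2y|,\Lambda\}+\min\{|y_t|,\Lambda\}\Big).$$
We multiply each term by $|y|^{-s}z^2$ and bound its integral by $C\Lambda^{1-2s}\|z\|_{W_\infty}^2$. This suffices by (3.4), because $1-2s=2m-3$. For the first term use $\min\{|y|,\Lambda\}|y|^{-s}\le\Lambda^{1-s}$.

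*Step 1 (Spatial derivatives).* Fix $t$. Extend $y(t)$ in $H^4$ and $z(t)$ in $H^1$ to functions supported in a fixed cube. Let $x'$ denote the variables other than $x_i$. Then
$$\int\sup_{x_i}|z|^{8/3}dx'\le C\int|z|^{5/3}|\partial_iz|\,dx\le C\|z(t)\|_V^{8/3}.$$
Apply Lemma 4.1 with $n=2$ on lines in direction $x_i$. Then use Hölder's inequality in $x'$ with exponents $4$ and $4/3$. Since $4s<2$, we obtain
$$\int_\Omega\min\{|\partial_i^2y|,\Lambda\}|y|^{-s}z^2dx\le C\Lambda^{1-2s}\big(1+\|y(t)\|_{H^4}^{1/2}\big)\|z(t)\|_V^2.$$
By Young's inequality, $\|y\|_{H^4}^{1/2}\le\tau^{-2/3}+\|\tau y\|_{H^4}^2$. By Lemma 4.2 this is bounded in $L^1(I)+L^\infty(I)$. Integration in time gives the required bound.

*Step 2 (Time derivative).* Cover $I$ by the intervals $E=[2^{-j},2^{1-j}]$ and $E=[j,j+1]$, $j\ge1$. Put $E^*=[0,1]$ in the first case and $E^*=E$ in the second. Let $N_E$ be the norm of $z$ in $L^2(E^*;\mathcal D(A))\cap H^1(E^*;Y)$. Then
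$$\int_\Omega\sup_{t\in E^*}|z|^{8/3}dx\le C\int_{E^*}\!\int_\Omega|z|^{5/3}(|z|+|z_t|)\le CN_E^{8/3}.$$
Lemma 4.2 gives $\|y_{tt}\|_{L^2(E\times\Omega)}\le C/|E|$. Lemma 4.1 with $n=1$, followed by Hölder's inequality in $x$, yields
$$\int_E\!\int_\Omega\min\{|y_t|,\Lambda\}|y|^{-s}z^2\le C\Lambda^{1-2s}|E|^{1-2s}N_E^2.$$
Summing over $E$ finishes the proof. ∎

### 4.3 Proof of Theorem 2.1

For $m=2$ and any $\omega$, inequality (4.2) follows directly from (3.4). It is therefore available in both cases of the theorem.

Let $y_0,y_1\in B_V(\delta)$, let $(y,u,p)$ be optimal for $y_0$, and put
$$e=\mathcal V(y_1)-\mathcal V(y_0)-(p(0),y_1-y_0)_Y.$$
By (2.2), (4.2) and (3.2), the last term of (3.3) has modulus at most $C\delta^{2m-3}(\|y_1-y_0\|_V^2+\|v\|_U^2)$. We use (3.3) once with $u+v$ optimal for $y_1$, and once with $v=0$. For small $\delta$ this gives, with $v$ as in the first choice,
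$$\tfrac\alpha4\|v\|_U^2-C\|y_1-y_0\|_V^2\le e\le C\|y_1-y_0\|_V^2.$$
Together with (3.2), this proves uniqueness, Lipschitz dependence, and (2.6) with $\nabla\mathcal V(y_0)=p(0)$. Lemma 3.2(2) gives continuity of the gradient in $V$. The HJB equation is Lemma 3.2(3), and the feedback law follows from Proposition 3.1. ∎

## 5. Optimal trajectories with prescribed zeros

We now draw consequences from the negation of the conclusion of Theorems 2.2 and 2.3:

**(N)** *Some ball $B_V(\delta_0)$ contains no Skiba point.*

### 5.1 A fixed point lemma

Fix $T>0$ and $\phi_0,\dots,\phi_N\in V$. For $a\in[-1,1]^N$ put $\phi_a=\phi_0+\sum_{i\ge1} a_i\phi_i$. Let $\mathcal S^\varepsilon$ be the set of pairs $(a,u)$ in which $u$ is the restriction to $(0,T)$ of an optimal control for $\varepsilon\phi_a$. By Lemma 3.2(2), it is compact in $[-1,1]^N\times L^2(0,T;\mathcal U)$.

In the *radial case*, $\omega=\Omega$ is a ball about $0$ and all $\phi_i$ are radial (even, if $d=1$). In this case we retain in $\mathcal S^\varepsilon$ only radial $u$.

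**Lemma 5.1.** *Assume (N). The following holds for all small $\varepsilon$. Put $S_1=\mathcal S^\varepsilon$. For $i=1,\dots,N$, let $L_i:S_i\to\mathbb R$ be continuous with $|L_i(a,u)-a_i|\le1$, and let $S_{i+1}$ be its zero set. Then $S_{N+1}\ne\emptyset$.*

*Proof.* For $y_0\in B_V(\delta_0)$, let $K(y_0)$ be the common initial value of the optimal controls. The map $K$ is continuous by Lemma 3.2(2), and $\|K(y_0)\|_{\mathcal U}\le C\|y_0\|_V$. Compose $K$ with the metric projection of $V$ onto the closed ball of radius $\delta_0/2$. This gives a continuous map $\tilde K:V\to\mathcal U$, bounded by some $M$.

By Tietze's theorem, extend $a_i-L_i$ from the closed set $S_i$ to a continuous map
$$\Theta_i:[-1,1]^N\times L^2(0,T;\mathcal U)\to[-1,1].$$
Let $y_{a,u}$ be the state with datum $\varepsilon\phi_a$ and control $u$. The map
$$(a,u)\mapsto\big(\Theta(a,u),\ \tilde K(y_{a,u}(\cdot))\big)$$
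sends the closed convex set $[-1,1]^N\times\{u:\|u(t)\|_{\mathcal U}\le M\text{ a.e.}\}$ continuously into itself. Its image is precompact, because the states form a precompact subset of $L^2(0,T;V)$. Schauder's theorem provides a fixed point.

In the radial case, orthogonal transformations preserve optimality. Hence $K$ maps radial functions to radial functions, and the fixed point can be found among radial controls.

At the fixed point, (3.1) gives $\|y_{a,u}(t)\|_V\le e^{CT}\varepsilon\|\phi_a\|_V<\delta_0/2$ for small $\varepsilon$. Thus $u=K(y_{a,u})$, and $(a,u)\in S_1$ by Lemma 3.2(4). If $(a,u)\in S_i$, then $a_i=\Theta_i=a_i-L_i$, so $(a,u)\in S_{i+1}$. ∎

### 5.2 Pointwise expansions

Optimal states have limited smoothness. A derivative of high order at a point will be available only after those of lower order have been prescribed. This is the reason for the nested sets in Lemma 5.1.

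Fix $(t_0,x_0)\in\mathbb R\times\mathbb R^n$ and $0<r_0\le1$. Put $\rho=\max\{|x-x_0|,|t-t_0|^{1/2}\}$ and $Q_r=\{\rho<r\}$. In the degree of a polynomial, $t$ counts twice. Let $\beta>0$ be a noninteger.

A function $w$ on $Q_{r_0}$ has an *expansion of order $\beta$ with constant $M$* if $|w-P|\le M\rho^\beta$ for a polynomial $P$ of degree less than $\beta$ with coefficients bounded by $M$. This polynomial is unique. For $|\nu|<\beta$ we put $D^\nu w=\partial_x^\nu P(t_0,x_0)$, which does not depend on $\beta$.

Suppose that functions $w_j$ have expansions of the same order and with the same constant. Then
$$w_j\to w\text{ in }L^2(Q_{r_0})\quad\Longrightarrow\quad D^\nu w_j\to D^\nu w.\tag{5.1}$$
Indeed, every limit point of the polynomials gives an expansion of $w$.

The next lemma is a variant of pointwise Schauder estimates, cf. [12].

**Lemma 5.2.** *Let $|w|\le M$ and $\pm w_t-\Delta w=g$ in $Q_{r_0}$, with $g$ bounded. Assume that one of the following holds for all $r\le r_0$:*
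$$r^2\|g\|_{L^\infty(Q_r)}\le Mr^\beta,\qquad\text{or}\qquad n=1\ \text{ and }\ r\operatorname*{ess\,sup}_{|t-t_0|<r^2}\int_{|x-x_0|<r}|g|\,dx\le Mr^\beta.$$
*Then $w$ has an expansion of order $\beta$ with constant $CM$. If $D^\nu w=0$ for all $|\nu|<\beta$, then $|w|\le CM\rho^\beta$.*

*Proof.* By time reversal and scaling we take the sign $+$ and $M=1$. Let $r_j=2^{-j}r_0$, and let $v_j$ be the convolution of $g\chi_{Q_{r_j}}$ with the heat kernel. Then $|v_j|\le Cr_j^\beta$ on $Q_{r_j}$. In the second case this uses the bound $t^{-1/2}$ for the kernel.

The functions $h_0=w-v_0$ and $h_j=v_{j-1}-v_j$ solve the heat equation in $Q_{r_j}$ and are bounded there by $Cr_j^\beta$. Let $P_j$ be the Taylor polynomial of $h_j$ of degree $k=\lfloor\beta\rfloor$. It also solves the heat equation. By interior estimates, its coefficients of degree $i$ are at most $Cr_j^{\beta-i}$, and $|h_j-P_j|\le Cr_j^{\beta-k-1}\rho^{k+1}$ on $Q_{r_j}$.

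Hence $P=\sum_jP_j$ converges. For $r_{l+1}\le\rho<r_l$, summing geometric series gives
$$|w-P|\le|v_l|+\sum_{j\le l}|h_j-P_j|+\sum_{j>l}|P_j|\le C\rho^\beta.$$
Finally, a polynomial solution of the heat equation which vanishes at $t=t_0$ is zero. ∎

**Corollary 5.3.** *Assume (N), and let $\nu_1,\dots,\nu_N$ be multi-indices. Suppose that functions $w^1,\dots,w^N$ on $Q_{r_0}$ are assigned to each $\varepsilon$ and $(a,u)\in\mathcal S^\varepsilon$, with the following properties.*

- *(a) Each $w^i\in L^2(Q_{r_0})$ depends continuously on $(a,u)$.*
- *(b) As $\varepsilon\to0$, $\sup_{\mathcal S^\varepsilon}\|w^i-\hat w_a^i\|_\infty\to0$, where $\hat w^i_a$ is smooth on $\overline{Q}_{r_0}$, affine in $a$, and satisfies $D^{\nu_i}\hat w_a^i=a_i$.*
- *(c) Whenever $D^{\nu_j}w^j=0$ for all $j<i$, the function $w^i$ has an expansion of a fixed order $\beta_i>|\nu_i|$, with constant independent of $\varepsilon,a,u$.*

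*Then for small $\varepsilon$ there is $(a^\varepsilon,u^\varepsilon)\in\mathcal S^\varepsilon$ at which all $D^{\nu_i}w^i$ vanish. Moreover $a^\varepsilon\to0$.*

*Proof.* Take $L_i=D^{\nu_i}w^i$, which is defined on $S_i$ by (c). It is continuous by (a) and (5.1). Applying (5.1) and (b) along sequences $\varepsilon_j\to0$, $a^j\to a$ shows that $\sup_{S_i}|L_i-a_i|\to0$. Both assertions now follow from Lemma 5.1. ∎

## 6. Applications: kinks at arbitrarily small data

### 6.1 Localized controls

Let $1<m<2$. We first show that optimality limits the order of a zero.

**Lemma 6.1.** *There is $\gamma=\gamma(m)>0$ with the following property. Let $(y,u,p)$ be optimal with $y$ bounded. Let $D\Subset\Omega$ be a ball, $T>0$ and $Q^*=(0,T/2)\times D$. Suppose that for some $c>0$,*
$$p\ge c\ \text{ on }Q^*,\qquad y\ge c\ \text{ on }((0,T)\times\Omega)\setminus Q^*.\tag{6.1}$$
*Then $|y|^{-\gamma}$ is locally integrable in $Q^*$.*

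*Proof. Step 1 (A variation).* We use null controllability [10]: for the heat equation with a bounded potential and Neumann conditions, every state in $Y$ can be steered to zero in any positive time by an $L^2$ control supported in $\omega$.

Consider $z_t-Az+f'(y)z=Bv$ with $z(0)=0$. Take $v=1$ on $(0,T/2)$, steer $z$ to zero during $(T/2,T)$, and put $v=0$ afterwards. Then $z\in W_\infty$ vanishes for $t\ge T$. On $Q^*$ it is bounded, and positive by the strong maximum principle.

For $0<\delta\le1$, let $y+z_\delta$ be the state for the control $u+\delta v$. The difference $z_\delta-\delta z$ solves the linearized equation with right-hand side $-R(y,z_\delta)$. It is therefore $O(\delta^m)$ in $W_\infty$. By (2.2) and (2.3),
$$\|R(y,z_\delta)-R(y,\delta z)\|_{L^2(Q)}\le C\delta^{2m-1}.$$
Optimality and (3.3) now give $\int_QpR(y,\delta z)\le C(\delta^2+\delta^{2m-1})$. The integral outside $Q^*$ is $O(\delta^2)$ by (6.1) and (2.2). With $\gamma_0=\min\{2-m,m-1\}$, homogeneity of $R$ yields
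$$\int_{Q^*}p\,z^mR(y/z,\delta)\le C\min\{\delta^{m+\gamma_0},\delta^m\}\qquad\text{for all }\delta>0.\tag{6.2}$$
For $\delta>1$ this is immediate from (2.2).

*Step 2 (Averaging over $\delta$).* The integrand in (6.2) need not be positive, but a suitable average in $\delta$ is. Since $R(0,1)=1$, there is $L$ such that $R(a,\delta)\ge\delta^m/2$ for $\delta\ge L|a|$.

Let $0<\gamma\le\gamma_0/2$, $\sigma>0$ and $b=\max\{\sigma,L|a|\}$. If $b>\sigma$, we use $|R(a,\delta)|\le C|a|^{m-2}\delta^2$ for $\sigma<\delta<b$. In all cases,
$$\int_\sigma^\infty R(a,\delta)\,\delta^{-1-m-\gamma}d\delta\ge\Big(\frac1{2\gamma}-C(m)\Big)b^{-\gamma}.$$
Fix $\gamma$ so small that the bracket is at least $1$. Integrate (6.2) against $\delta^{-1-m-\gamma}$ over $(\sigma,\infty)$. Fubini's theorem applies because $|R|\le C\delta^m$, and we obtain
$$\int_{Q^*}p\,z^m\max\{\sigma,L|y|/z\}^{-\gamma}\le C,$$
with $C$ independent of $\sigma$. Let $\sigma\to0$. ∎

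**Proof of Theorem 2.2.** Assume (N), and fix an integer $k\ge(d+2)/\gamma$.

*Step 1 (Signs for the linear problem).* Take $0\le\psi_1\in C_c^\infty(\Omega\setminus\overline\omega)$ with $\psi_1\ne0$. Since $(\hat p_{\psi_1}(0),\psi_1)_Y>0$, there is a ball $D\Subset\Omega\setminus\overline\omega$ with $\hat p_{\psi_1}(0)>0$ on $\overline D$. Let $x_0$ be its center.

Add a small positive constant to $\psi_1$, and cut the result off in a small ball about $x_0$. This gives a smooth $\psi\ge0$ which vanishes near $x_0$, is positive on $\overline\Omega\setminus D$, and is close to $\psi_1$ in $Y$. By Lemma 3.3 we still have $\hat p_\psi(0)>0$ on $\overline D$.

By continuity there is $T>0$ such that $\hat p_\psi>0$ on $[0,T]\times\overline D$ and $\hat y_\psi>0$ on $[0,T]\times(\overline\Omega\setminus D)$. No control acts in $D$, so the strong maximum principle gives $\hat y_\psi>0$ on $(0,T]\times\overline D$. Thus $(\hat y_\psi,\hat p_\psi)$ satisfies (6.1). By Lemma 3.3, this persists under uniformly small changes of $\psi$.

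*Step 2 (Choice of data).* List the multi-indices of length at most $k$ as $\nu_1,\dots,\nu_N$, in order of increasing length. For smooth data $\phi$, the function $\hat y_\phi$ is smooth on $[0,\infty)\times D$.

Consider the data $\varphi_j=(x-x_0)^{\nu_j}/\nu_j!$. As $t_0\to0$, the matrix $(\partial_x^{\nu_i}\hat y_{\varphi_j}(t_0,x_0))_{ij}$ tends to the identity, and $\partial_x^{\nu_i}\hat y_\psi(t_0,x_0)\to0$. For small $t_0\in(0,T/2)$ we can therefore find smooth $\phi_0,\dots,\phi_N$ with
$$\partial_x^{\nu_i}\hat y_{\phi_a}(t_0,x_0)=a_i\qquad\text{for all }a\text{ and }i.$$
Here $\phi_0$ can be taken so close to $\psi$ that $(\hat y_{\phi_0},\hat p_{\phi_0})$ satisfies (6.1). Fix $r_0$ with $Q_{r_0}\Subset Q^*$.

*Step 3 (A degenerate optimal state).* We apply Corollary 5.3 with all $w^i$ equal to $w=y/\varepsilon$. Properties (a) and (b) follow from (3.2) and (3.6).

On $Q_{r_0}$ we have $|w|\le C$ and $|w_t-\Delta w|\le C|w|$. By Lemma 5.2, $w$ has an expansion of order $1/2$. Suppose that the lemma has given an expansion of order $j+1/2$, and that $D^\nu w=0$ for $|\nu|\le j$. Then $|w|\le C\rho^{j+1/2}$, and the lemma applies again with order $j+3/2$. This proves (c).

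For small $\varepsilon$ we obtain an optimal triple with $|y|\le C\rho^k$ on $Q_{r_0}$. Since $a^\varepsilon\to0$, it satisfies (6.1) by (3.6). But $\rho^{-k\gamma}$ is not integrable near $(t_0,x_0)$, which contradicts Lemma 6.1. ∎

### 6.2 Controls acting on a whole ball

Let $\omega=\Omega=\{|x|<2\xi_0\}$ and $1<m<3/2$. Put
$$s=2-m\in(\tfrac12,1),\qquad\theta=s-\tfrac12=\tfrac32-m.$$
Radial functions are written in the variable $\xi=|x|$. Fix any $0<t_0<T$. We use Section 5.2 with $n=1$ and center $(t_0,\xi_0)$.

**Lemma 6.2.** *Let $\Phi\in C^2$ satisfy $\Phi(\xi_0)=\Phi'(\xi_0)=0<\Phi''(\xi_0)$. No optimal triple which is radial for $t<T$ satisfies both $p(t_0,\xi_0)>0$ and $|y-\Phi(\xi)|\le C\rho^{2/\theta}$ near $(t_0,\xi_0)$.*

*Proof. Step 1 (An integral over a time slice).* Define
$$b_-=\int_0^1\sigma^{-s}(1-\sigma)^{-1/2}d\sigma,\qquad b_+=\int_0^\infty\sigma^{-s}(1+\sigma)^{-1/2}d\sigma=\int_0^1\sigma^{-s}(1-\sigma)^{s-3/2}d\sigma.$$
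Both are finite, and $b_+>b_-$ because $s<1$. Fix $\lambda>1$ with $\lambda^{3/2}b_-<b_+$.

Let $g\in C^2(E)$ and $q\in C(E)$ on a compact interval $E$, and let $c_1,c_2,c_3>0$. Suppose that $c_1\le g''\le\lambda c_1$, that $c_2\le q\le\lambda c_2$, and that $g\ge c_3$ at both ends of $E$. Suppose also that $h=\min g$ satisfies $0<|h|<c_3$. We claim that
$$\int_E|g|^{-s}\le C|h|^{-\theta},\qquad\int_Eq\operatorname{sgn}(g)|g|^{-s}\ge c|h|^{-\theta}-C,\tag{6.3}$$
with $c,C>0$ depending only on $s,\lambda,c_1,c_2,c_3$.

On each side of the minimum, $2c_1(g-h)\le(g')^2\le2\lambda c_1(g-h)$. After the substitution $\sigma=g$, the measure $q\,d\xi$ therefore has a density between $c_4(\sigma-h)^{-1/2}$ and $\lambda^{3/2}c_4(\sigma-h)^{-1/2}$, where $c_4=c_2(2\lambda c_1)^{-1/2}$. The first bound in (6.3) follows by scaling. In the second integral, each side contributes at least
$$\frac{c_4}\theta\big(h^{-\theta}-c_3^{-\theta}\big)\quad\text{if }h>0,\qquad c_4\big(b_+-\lambda^{3/2}b_-\big)|h|^{-\theta}-\frac{c_4}{\theta}c_3^{-\theta}\quad\text{if }h<0.$$
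This proves (6.3).

*Step 2 (Local shape of the state).* Suppose that such a triple exists. By interior parabolic regularity, $y$ and $p$ are locally Hölder continuous, and hence $y_{\xi\xi}$ is continuous near $(t_0,\xi_0)$. Since $2/\theta>2$, we have $y_{\xi\xi}(t_0,\xi_0)=\Phi''(\xi_0)>0$.

In a small neighborhood of this point, $y_{\xi\xi}$ and $q=\xi^{d-1}p$ are positive and vary by a factor of at most $\lambda$. There we also have
$$y(t,\xi)\ge c(\xi-\xi_0)^2-C|t-t_0|^{1/\theta},\qquad y(t,\xi_0)\le C|t-t_0|^{1/\theta}.$$
Take $E=[\xi_0-b,\xi_0+b]$ with $b$ small, and put $h(t)=\min_Ey(t,\cdot)$. Then
$$|h(t)|\le C|t-t_0|^{1/\theta}.\tag{6.4}$$
There are $c_3,\tau_0>0$ such that, for $|t-t_0|\le\tau_0$, we have $|h(t)|\le c_3/2$ and $y\ge c_3$ on $\{b\le|\xi-\xi_0|\le2b\}$.

*Step 3 (Instability).* Let $\zeta=\zeta_1(t)\zeta_2(\xi)$, with smooth cutoff functions $0\le\zeta_i\le1$. We take $\zeta_1=1$ near $t_0$ and $\zeta_2=1$ on $E$, with supports in $\{|t-t_0|<\tau_0\}$ and $\{|\xi-\xi_0|<2b\}$ respectively.

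Since $\omega=\Omega$, the function $y+\delta\zeta$ is the state of a control which differs from $u$ by $O(\delta)$ in $U$. Optimality and (3.3) give
$$\delta^{-2}\int_QpR(y,\delta\zeta)\le C.\tag{6.5}$$
The region $\xi\notin E$ contributes a bounded amount, by (2.2). For $\xi\in E$ and $\zeta_1(t)>0$,
$$\delta^{-2}R(y,\delta\zeta)=\zeta_1^2\int_0^1(1-\sigma)f''(y+\sigma\delta\zeta_1)\,d\sigma,\qquad f''(a)=m(m-1)\operatorname{sgn}(a)|a|^{-s}.$$
Let $0<\delta<c_3/2$. For fixed $t$, (6.3) applies to $g=y(t,\cdot)+\sigma\delta\zeta_1(t)$ for all but at most one $\sigma$. Its first bound justifies exchanging the integrals in $\sigma$ and $\xi$. Its second bound gives
$$\delta^{-2}\int_QpR(y,\delta\zeta)\ge c\int\zeta_1^2\,(|h(t)|+\delta)^{-\theta}dt-C.$$
By (6.4), the right-hand side tends to infinity as $\delta\to0$. This contradicts (6.5). ∎

To produce such a triple we must prescribe derivatives of the state and the adjoint state independently. This is possible because the Riccati operator is nonlocal. An analogous freedom for the fractional Laplacian appears in [8].

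**Lemma 6.3.** *The functionals*
$$\psi\mapsto\partial_\xi^j\big(\xi^{(d-1)/2}\hat y_\psi\big)(t_0,\xi_0),\qquad\psi\mapsto\partial_\xi^j\big(\xi^{(d-1)/2}\hat p_\psi\big)(t_0,\xi_0),\qquad j\ge0,$$
*are linearly independent on the span of the radial eigenfunctions of $A$.*

*Proof.* If $-A\varphi=\lambda\varphi$, substitution in the optimality system shows that
$$\hat y_\varphi=e^{-(\lambda+\pi_\lambda/\alpha)t}\varphi,\qquad\hat p_\varphi=\pi_\lambda\hat y_\varphi.$$
Here $\pi_\lambda\in(0,\frac1{2\lambda})$ is the positive root of $\pi_\lambda^2=\alpha(1-2\lambda\pi_\lambda)$.

Suppose that a finite linear combination of the functionals vanishes. Composing its two differential expressions with the spherical mean gives distributions $T_1,T_2$ supported on $\{|x|=\xi_0\}$. They satisfy $T_1(\varphi)+\pi_\lambda T_2(\varphi)=0$ for every eigenfunction $\varphi$, because spherical means preserve eigenspaces.

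Define $Z_0=T_2$, $Z_1=-T_1$ and $Z_{j+2}=\alpha(Z_j+2(\Delta-1)Z_{j+1})$. All $Z_j$ are supported on the sphere, and by induction $Z_j(\varphi)=\pi_\lambda^jT_2(\varphi)$.

For normalized eigenfunctions, $T_2(\varphi)$ grows at most polynomially in $\lambda$. By Weyl's law, the coefficients of $Z_j$ in an orthonormal eigenbasis are therefore square summable for large $j$. Eigenfunction expansions of test functions converge in $C^\infty(\overline\Omega)$, so $Z_j\in L^2(\Omega)$. Being supported on a null set, $Z_j$ vanishes. Hence $T_2=0$, and then $T_1=0$. ∎

**Proof of Theorem 2.3.** Assume (N).

*Step 1 (A stationary profile).* For $\kappa\in[0,1]$ consider the radial ordinary differential equations
$$\Delta\Phi=\Phi+\kappa f(\Phi)+\Psi/\alpha,\qquad\Delta\Psi=\Psi+\kappa f'(\Phi)\Psi-\Phi,$$
with $\Phi=\Phi'=\Psi'=0$ and $\Psi=2\alpha$ at $\xi_0$. For $\kappa=\varepsilon^{m-1}$, this is the stationary form of the system satisfied by $(y/\varepsilon,p/\varepsilon)$.

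Peano's theorem gives solutions $(\Phi_\kappa,\Psi_\kappa)$, uniformly bounded in $C^2$ on a common interval $|\xi-\xi_0|\le r_0$. We have $\Phi_\kappa''(\xi_0)=2$, and the functions $\Phi''_\kappa$ are equicontinuous by the equation. After reducing $r_0$ we may assume
$$\Phi_\kappa(\xi)\ge\tfrac12(\xi-\xi_0)^2,\qquad Q_{r_0}\Subset(0,T)\times(0,2\xi_0).\tag{6.6}$$
By Gronwall's lemma, $(\Phi_\kappa,\Psi_\kappa)$ converges uniformly to the smooth pair $(\Phi_0,\Psi_0)$ as $\kappa\to0$.

*Step 2 (Choice of data).* With $\kappa=\varepsilon^{m-1}$, put
$$w_1=\xi^{(d-1)/2}(y/\varepsilon-\Phi_\kappa),\qquad w_2=\xi^{(d-1)/2}(p/\varepsilon-\Psi_\kappa).$$
Let $k$ be the least integer with $k+\frac12\ge2/\theta$. We apply Corollary 5.3 in the radial case to the ordered list
$$D^0w_1,\ D^1w_1;\quad D^0w_2,\ D^2w_1;\quad D^1w_2,\ D^3w_1;\quad\dots;\quad D^{k-2}w_2,\ D^kw_1.\tag{6.7}$$
Property (a) holds by (3.2) and $p=-\alpha u$.

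The limit functions in (b) are $\xi^{(d-1)/2}(\hat y_{\phi_a}-\Phi_0)$ and $\xi^{(d-1)/2}(\hat p_{\phi_a}-\Psi_0)$. By Lemma 6.3 we can choose $\phi_0,\dots,\phi_N$ in the span of the radial eigenfunctions so that their list (6.7) equals $a$. Then (b) follows from (3.6) and Step 1.

*Step 3 (Successive expansions).* We verify (c). The functions $w_1,w_2$ are uniformly bounded on $Q_{r_0}$. The factor $\xi^{(d-1)/2}$ removes the first order term of the radial Laplacian, so
$$\begin{aligned}|(\partial_t-\partial_\xi^2)w_1|&\le C(|w_1|+|w_2|),\\ |(\partial_t+\partial_\xi^2)w_2|&\le C\big(|w_1|+|w_2|+|f'(y/\varepsilon)-f'(\Phi_\kappa)|\big).\end{aligned}\tag{6.8}$$
By Lemma 5.2, $w_1$ has an expansion of order $3/2$. If the first two entries of (6.7) vanish, the following holds with $\beta=3/2$:
$$|w_1|+r^2|w_2|\le Cr^\beta\quad\text{on }Q_r,\ \text{ for all }r\le r_0.\tag{6.9}$$

Suppose that (6.9) holds for some $\beta\in\{\frac32,\frac52,\dots,k-\frac12\}$. Then $\beta\theta<2$, by the choice of $k$. By (2.2), (6.6) and $2s>1$, for $|t-t_0|<r^2$ we have
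$$\int_{|\xi-\xi_0|<r}|f'(y/\varepsilon)-f'(\Phi_\kappa)|\,d\xi\le C\int_{\mathbb R}\min\{r^{\beta(m-1)},r^\beta|\sigma|^{-2s}\}\,d\sigma=Cr^{\beta(1-\theta)}\le Cr^{\beta-2}.$$
The second alternative of Lemma 5.2 now gives $w_2$ an expansion of order $\beta-1$.

If the next entry of (6.7) vanishes, then $|w_2|\le C\rho^{\beta-1}$. By (6.8) and Lemma 5.2, $w_1$ then has an expansion of order $\beta+1$. If the following entry also vanishes, (6.9) holds with $\beta+1$ in place of $\beta$. All constants are independent of $\varepsilon,a,u$, which proves (c).

*Step 4 (Conclusion).* Corollary 5.3 yields an optimal triple, radial for $t<T$, for which all entries of (6.7) vanish. It satisfies
$$p(t_0,\xi_0)=2\alpha\varepsilon>0,\qquad|y-\varepsilon\Phi_\kappa|\le C\rho^{k+1/2}\le C\rho^{2/\theta}.$$
This contradicts Lemma 6.2. ∎
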